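\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Exact threat bounds for reconnaissance and planning\\ in constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to keep an agent safe in a constrained Markov decision process (CMDP) is to forbid every action whose expected future danger under a baseline policy exceeds a threshold. Maeda, Watahiki, Okada and Koyama bounded the risk of the remaining policies by a sum of total variation distances from the baseline. In this study, we replace their bound by two exact results. The first is a bound computed in one forward pass. It is never larger than theirs and can be smaller by a factor proportional to the horizon. For a constant threshold, it equals the worst-case risk for \emph{every} transition law, baseline and policy confined to the permitted actions. The second is the exact worst-case risk under a budget on the summed $f$-divergences from the baseline. It yields the horizon-free inequality
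\[
\sqrt{\text{risk}}\le\sqrt{\text{baseline risk}}+\sqrt{C_f\cdot\text{threshold}\cdot\text{total divergence}},
\]
whose best constant is $1$ for the Kullback--Leibler (KL) divergence, $e$ for the squared Hellinger distance, and $e^{\gamma_E}$ for the reverse KL divergence, where $\gamma_E$ is Euler's constant. A horizon-free bound exists exactly when the divergence dominates a positive multiple of the squared Hellinger distance.
\end{abstract}

\section{Introduction}

An agent that acts in the physical world has to limit the harm it causes while it pursues reward. This requirement is usually written as a CMDP problem \cite{altman},
\begin{equation}\label{eq:cmdp}
\max_\pi R(\pi)\quad\text{s.t.}\quad J(\pi)\le c,
\end{equation}
where $R$ is the expected return and the \emph{risk} $J$ is the expected total danger.

Trust region methods \cite{cpo} and Lyapunov methods \cite{chow} reassess the danger as the policy changes, which is expensive when accidents are rare. Shields that carry a risk budget in the state can preserve the optimum of \eqref{eq:cmdp} \cite{shield,prosh}, but they rely on accurate numerical values of the future danger.

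The reconnaissance and planning (RP) method of Maeda et al.\ \cite{rp} asks for less. It evaluates once the \emph{threat} of each action, that is, its expected future danger under a baseline policy $\eta$. At \emph{secure} states the planner may use any action whose threat is at most a threshold $x_t$. At the remaining states, its expected threat must not exceed that of $\eta$. With discount factor $\beta$ and horizon $T$, Theorem~1 of \cite{rp} states that such a policy $\pi$, started with a secure action, satisfies
\begin{equation}\label{eq:old}
J(\pi)\le x_0+\sum_{t=1}^{T-1}\beta^t x_t\,
E_\pi\big[1_{\{s_t\text{ secure}\}}\,d_{TV}(\pi(\cdot|s_t),\eta(\cdot|s_t))\big].
\end{equation}
Some environments attain this bound. However, it charges every deviation to first order, and charges it again each time it is repeated.

In this study, we determine what a threshold on the threat really guarantees, both for a given environment and uniformly over environments.

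The closest bounds we know are of two kinds. Those based on the performance difference lemma \cite{kl02,dagger,cpo,sailr} add up a first-order error at each step, as \eqref{eq:old} does. The more recent Hellinger bounds \cite{fbm,wang} are horizon-free or nearly so, but their linear term is multiplied by the \emph{range} of the total cost. For an accident that range is $1$, however small the threshold is. Our bounds have the threshold in its place, although states of arbitrarily large threat may be visited. The proofs use two classical tools, the filling scheme \cite{co,rost} and Burkholder's method \cite{burk,ose}, and the KL case has a known martingale counterpart \cite{harremoes}. Section~\ref{sec:related} describes these debts. Our contributions are as follows.
\begin{itemize}
\item We prove a bound that is at most \eqref{eq:old} under the same hypotheses (Theorem~\ref{thm:fill}). It is exact instance by instance (Theorem~\ref{thm:exact}).
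\item We characterize the worst-case risk under a budget on any $f$-divergence with $f$ differentiable at $1$, and decide when it is finite (Theorem~\ref{thm:front}).
\item We evaluate this worst case explicitly for a class that contains all $\alpha$-divergences (Theorem~\ref{thm:closed} and Corollary~\ref{cor:sqrt}).
\item We obtain the largest pool that can be certified within a given set of secure actions, and a planning objective whose safety guarantee does not involve the horizon (Section~\ref{sec:rp}).
\end{itemize}

\section{Method}

\subsection{Problem formulation and setup}

The state space $S$ and action space $A$ are standard Borel, and $t=0,\dots,T-1$. The initial law is $p_0$, the transition kernels are $P_t$, and the dangers $d_t(s,a)\ge0$ are bounded and measurable. Policies are kernels $\pi_t(\cdot|s)$. Policies with memory are covered by taking the history as the state. For $\beta\in(0,1]$ put
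\[
J(\pi)=E_\pi\Big[\sum_{t=0}^{T-1}\beta^t d_t(s_t,a_t)\Big].
\]
The threat functions of the baseline $\eta$ are given by $V_T=0$ and\footnote{This normalization of the discount is the one used in the proof of Theorem~1 of \cite{rp}.}
\[
Q_t=d_t+\beta P_tV_{t+1},\qquad V_t(s)=\int Q_t(s,a)\,\eta_t(da|s).
\]
We write $p_t$ and $\mu_t=p_t\otimes\pi_t$ for the laws of $s_t$ and $(s_t,a_t)$ under $\pi$. For a measure $\nu$, we write $\nu(g)$ for the integral of $g$ and $|\nu|$ for the total mass. The thresholds are $x_t>0$, and $w_t=\beta^tx_t$. We call the thresholds \emph{regular} if $w_t$ is nonincreasing. Constant thresholds are regular.

\begin{definition}[Secure pairs]
A policy $\rho$ is a \emph{reference} if $\int Q_t(s,a)\rho_t(da|s)\le V_t(s)$ for all $t,s$. A pair $(\pi,\rho)$ is \emph{secure} if $\rho$ is a reference and, for every $t$ and $p_t$-almost every $s$,
\[
\pi_t(\cdot|s)=\rho_t(\cdot|s)\qquad\text{or}\qquad \pi_t\big(\{a:Q_t(s,a)\le x_t\}\,\big|\,s\big)=1 .
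\]
\end{definition}

The baseline is itself a reference. Every policy $\pi$ in the pool of \cite{rp} belongs to a secure pair: take $\rho=\eta$ at the secure states and $\rho=\pi$ elsewhere. With this choice, $d_{TV}(\pi_t,\rho_t)$ is the integrand in \eqref{eq:old}. Here and below, divergences between policies are evaluated at $s_t$.

\subsection{The exact threat of a secure policy}

The idea is to cover the occupancy of $\pi$ by a population that follows $\rho$. We start with mass $\alpha\ge0$ and add mass only where the population falls short. Put $n_0=\alpha p_0$ and
\begin{equation}\label{eq:fill}
\nu_t=(\mu_t-n_t\otimes\rho_t)_+,\qquad m_t=n_t\otimes\rho_t+\nu_t,\qquad n_{t+1}=m_tP_t ,
\end{equation}
where $(\cdot)_+$ is the positive part of a signed measure. Let
\[
N(\alpha)=\sum_{t=0}^{T-1}w_t|\nu_t| .
\]
Once $\pi$ and $\rho$ are given, computing $N$ does not involve the danger.

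\begin{theorem}\label{thm:fill}
Let $(\pi,\rho)$ be secure, with arbitrary thresholds. Then
\begin{equation}\label{eq:new}
J(\pi)\le\alpha J(\eta)+N(\alpha)
\end{equation}
for every $\alpha\ge1$. If $Q_0\le x_0$ holds $\mu_0$-almost surely, then \eqref{eq:new} holds for every $\alpha\ge0$. Moreover, $|\nu_t|\le E_\pi[d_{TV}(\pi_t,\rho_t)]$ whenever $t\ge1$ or $\alpha\ge1$.
\end{theorem}

The proofs of the results of this section are in the appendix. At $\alpha=0$ we have $|\nu_0|=1$, so \eqref{eq:new} is at most \eqref{eq:old} term by term. The saving arises because mass added for one deviation remains available to cover later ones. The theorem also contains the usual density ratio bound: if $\rho=\eta$ and the occupancy of $\pi$ is at most $\alpha$ times that of $\eta$, then $N(\alpha)=0$.

No further saving is possible. A \emph{mask} is a sequence of measurable sets $M_t\subseteq S\times A$. Let $\mathcal D(M)$ be the set of dangers $d=(d_t)$ for which $Q_t\le x_t$ on $M_t$ for all $t$. We say that $\pi$ \emph{respects} $M$ if $\mu_0(M_0)=1$ and, for every $t$ and $p_t$-almost every $s$, the law $\pi_t(\cdot|s)$ either equals $\eta_t(\cdot|s)$ or is concentrated on $\{a:(s,a)\in M_t\}$. We write $J_d$ when the danger varies.

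\begin{theorem}\label{thm:exact}
Fix any initial law, transition kernels, baseline $\eta$, regular thresholds, mask $M$, and policy $\pi$ that respects $M$. Compute $N$ with $\rho=\eta$. For every $\alpha\ge0$,
\[
\max_{d\in\mathcal D(M)}\big[J_d(\pi)-\alpha J_d(\eta)\big]=N(\alpha),
\]
and for every $v>0$,
\[
\sup\big\{J_d(\pi):d\in\mathcal D(M),\ J_d(\eta)\le v\big\}=\min_{\alpha\ge0}\big[\alpha v+N(\alpha)\big].
\]
\end{theorem}

\subsection{Horizon-free threat bounds}

The quantity $N$ depends on the dynamics. We next seek the best bound that, like \eqref{eq:old}, uses only the summed divergences between action distributions.

Let $f:(0,\infty)\to[0,\infty)$ be convex and differentiable at $1$, with $f(1)=0$ and hence $f'(1)=0$. Put
\[
f(0)=f(0+),\qquad b=\lim_{z\to\infty}f(z)/z,\qquad \phi(s)=\sup_{z>0}\,[sz-f(z)] .
\]
If $p=p_{ac}+p_\perp$ is the Lebesgue decomposition with respect to $q$, then $D_f(p\|q)=\int f(dp_{ac}/dq)\,dq+b|p_\perp|$, with $0\cdot\infty=0$. The counterpart of the sum in \eqref{eq:old} is
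\[
K_f=\sum_{t=0}^{T-1}\beta^tx_t\,E_\pi\big[D_f(\pi_t\|\rho_t)\big].
\]
For $v\in(0,1]$ and $K>0$, let $\Phi_f(v,K)$ be the supremum of $J(\pi)$ over all CMDPs, horizons, regular thresholds with $x_0=1$, and secure pairs with $J(\eta)\le v$ and $K_f\le K$. The condition $x_0=1$ only fixes the unit of danger.

\begin{definition}[Potentials]
For $\lambda>0$, a \emph{$\lambda$-potential} is a continuous concave function $W:[0,1]\to[0,\infty)$ such that $W(u)-u$ is nondecreasing and
\begin{equation}\label{eq:P}
\lambda\,\phi\Big(\frac{W(u)-W(v)}{\lambda}\Big)\le W'(v)(u-v)
\end{equation}
for all $u\in[0,1]$ and all $v\in(0,1)$ at which $W$ is differentiable. We extend it by $W(u)=W(1)+u-1$ for $u>1$.
\end{definition}

\begin{theorem}\label{thm:front}
(a) For regular thresholds, every secure pair and every $\lambda$-potential $W$ satisfy
\[
J(\pi)\le x_0W\big(J(\eta)/x_0\big)+\lambda K_f .
\]
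(b) These bounds are exact. With $\inf\emptyset=\infty$,
\[
\Phi_f(v,K)=\inf\{W(v)+\lambda K:\ \lambda>0,\ W\text{ a $\lambda$-potential}\}.
\]
The supremum defining $\Phi_f$ is approached by finite deterministic MDPs with two actions, a constant threshold and $\rho=\eta$.

(c) $\Phi_f(v,K)<\infty$ if and only if there is $\kappa>0$ with $f(z)\ge\kappa(\sqrt z-1)^2$ for all $z>0$.
\end{theorem}

For the familiar divergences, the best potential can be written down.

\begin{theorem}\label{thm:closed}
Suppose that $f$ is twice continuously differentiable and that $zf''(z)$ is positive and monotone. For $s<b$ define the increasing function
\[
y(s)=s\exp\int_0^s\Big(\frac1{\phi(u)}-\frac1u\Big)du .
\]
Define $C_f$, and $W_\lambda$ for $\lambda>C_f$, as follows.
\begin{enumerate}
\item[(I)] If $zf''(z)$ is nonincreasing, then $C_f=1/y(b-)$ and
\[
W_\lambda(v)=\lambda\big[y^{-1}(1/\lambda)-y^{-1}((1-v)/\lambda)\big].
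\]
\item[(II)] If $zf''(z)$ is nondecreasing, then $C_f=1/f(0)$ and
\[
W_\lambda(v)=-\lambda\,y^{-1}\big(v\,y(\sigma)\big),\qquad\text{where }\phi(\sigma)=-1/\lambda .
\]
\end{enumerate}
There is no $\lambda$-potential for $\lambda<C_f$, and $W_\lambda$ is the smallest $\lambda$-potential for $\lambda>C_f$. Consequently
\[
\Phi_f(v,K)=\inf_{\lambda>C_f}\big[W_\lambda(v)+\lambda K\big].
\]
\end{theorem}

\begin{corollary}\label{cor:sqrt}
For $f$ as in Theorem~\ref{thm:closed} and regular thresholds, every secure pair satisfies
\begin{equation}\label{eq:sqrt}
\sqrt{J(\pi)}\le\sqrt{J(\eta)}+\sqrt{C_fK_f},
\end{equation}
and $C_f$ cannot be replaced by a smaller constant. In particular:
\begin{center}
\begin{tabular}{lll}
\toprule
Divergence & $f(z)$ & $C_f$\\
\midrule
$\mathrm{KL}(\pi\|\rho)$ & $z\log z-z+1$ & $1$\\
Squared Hellinger & $(\sqrt z-1)^2$ & $e$\\
$\mathrm{KL}(\rho\|\pi)$ & $z-1-\log z$ & $e^{\gamma_E}=1.781\ldots$\\
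$\chi^2(\pi\|\rho)$ & $(z-1)^2$ & $1$\\
$\chi^2(\rho\|\pi)$ & $(z-1)^2/z$ & $e/2$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The squared Hellinger distance is at most $2d_{TV}$. For a constant threshold $x$ and $J(\eta)\le x$, the Hellinger case of \eqref{eq:sqrt} therefore never exceeds \eqref{eq:old} by more than a constant factor. When the action probabilities change by a relative amount $\varepsilon$, it charges $O(\varepsilon^2)$ per step instead of $O(\varepsilon)$. By Theorem~\ref{thm:front}(c), no essentially smaller $f$-divergence can take its place.

\section{Consequences for the reconnaissance and planning MDPs}\label{sec:rp}

Suppose that reconnaissance returns a mask $M$ of secure actions and a bound $J(\eta)\le v$ with $0<v<c$, for a constant threshold $x$. Put $H=\sum_{t<T}\beta^t$. The choice in \cite{rp} is $x=c/H$. It cannot be raised in general if every masked policy must be safe, because $\eta$ may be harmless while $\pi$ incurs danger $x$ at each step. Our results identify the policies that remain safe at larger thresholds.

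\begin{corollary}[The largest pool]\label{cor:pool}
A policy with $\mu_t(M_t)=1$ for all $t$ is safe for every $d\in\mathcal D(M)$ with $J_d(\eta)\le v$ if and only if $\min_{\alpha\ge0}[\alpha v+N(\alpha)]\le c$, where $\rho=\eta$. For finite $S$ and $A$, maximizing $R$ over this pool is a linear program with $O(T|S||A|)$ variables and constraints.
\end{corollary}

For large spaces, a penalty is more convenient.

\begin{corollary}[Horizon-free planning]\label{cor:plan}
Let returns lie in $[0,1]$, let $\rho$ be a reference, and let $f$ be as in Theorem~\ref{thm:closed}. Put $\tau=C_fx/(\sqrt c-\sqrt v)^2$. Every $\pi$ such that $(\pi,\rho)$ is secure and
\begin{equation}\label{eq:pen}
R(\pi)-\tau\sum_{t<T}\beta^tE_\pi\big[D_f(\pi_t\|\rho_t)\big]\ge R(\rho)
\end{equation}
satisfies $J(\pi)\le c$.
\end{corollary}

The restriction and the penalty both act state by state. Maximizing the left side of \eqref{eq:pen} is thus a regularized MDP with no cumulative constraint. Since $\pi=\rho$ is feasible, every maximizer is safe. The same $x$ and $\tau$ serve all horizons and all rewards with returns in $[0,1]$.

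\subsection{Variants}

\subsubsection{A bound computed from rollouts}

Let $A$ be finite. Along a trajectory of $\pi$, put $Z_0=\alpha\ge1$ and
$Z_{t+1}=\max\{1,\,Z_t\rho_t(a_t|s_t)/\pi_t(a_t|s_t)\}$. Every secure pair satisfies
\begin{equation}\label{eq:roll}
J(\pi)\le\alpha J(\eta)+\sum_{t<T}w_tE_\pi\Big[\sum_a\big(\pi_t(a|s_t)-Z_t\rho_t(a|s_t)\big)_+\Big].
\end{equation}
This form needs no occupancy measures. Since $Z_t\ge1$, each inner sum is at most $d_{TV}(\pi_t,\rho_t)$.

\subsubsection{Fatal accidents and inexact threats}

To bound the probability of an accident, let accidents lead to an absorbing state with no further danger, and let $d_t(s,a)$ be the probability of entering it. All our upper bounds then apply.

When $\rho=\eta$, the only facts used about $d$ are upper bounds on $Q_t$ and $J(\eta)$. If the mask comes from an estimate that understates $Q_t$ by at most $\varepsilon$, it suffices to replace $x$ by $x+\varepsilon$. In \eqref{eq:sqrt}, this error is multiplied by the total divergence rather than by $H$.

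\section{Examples}

We compare the bounds analytically, with $\beta=1$, $x_t=x$ and $\rho=\eta$.

\paragraph{A repeated deviation.}
Take one state and three secure actions. The baseline is uniform on the first two. The policy $\pi$ takes the third action at time $0$ and the first action afterwards. The bound \eqref{eq:old} is $x(T+1)/2$. The density ratio is infinite, and the summed squared Hellinger distance is of order $T$. With $\alpha=0$, the recursion \eqref{eq:fill} gives $|\nu_t|=2^{-t}$. Hence $J(\pi)<2x$ for every $T$.

\paragraph{A trust region.}
In any environment, suppose that $(\pi,\eta)$ is secure, $J(\eta)\le x$, and $\mathrm{KL}(\pi_t\|\eta_t)\le\delta$ at all states. With Pinsker's inequality, \eqref{eq:old} certifies the threshold $c/(1+(T-1)\sqrt{\delta/2})$. Corollary~\ref{cor:sqrt} certifies $c/(1+\sqrt{T\delta})^2$. At $\delta=1/T$, the first is of order $c/\sqrt T$ and the second is $c/4$. This scaling of $\delta$ arises when the drift of a diffusion is changed by a bounded amount and a fixed time interval is cut into $T$ steps.

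\section{Conclusion}

A threshold on the baseline threat guarantees considerably more than the total variation bound shows. We determined the guarantee for each environment and for each divergence budget. The exactness statements assume regular thresholds and concern certificates built from upper bounds on the threat. A method that knows the threat values themselves can permit more policies. When $zf''(z)$ is not monotone, we have the variational formula of Theorem~\ref{thm:front} but no explicit solution.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:fill} and of inequality \eqref{eq:roll}}

Consider first any finite nonnegative measures $\nu_t$, with $m_t$ and $n_{t+1}$ given by the last two formulas of \eqref{eq:fill}. The Bellman equation and the definition of a reference give
\begin{equation}\label{eq:step}
m_t(d_t)+\beta n_{t+1}(V_{t+1})=m_t(Q_t)\le n_t(V_t)+\nu_t(Q_t),
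\end{equation}
with equality if $\rho=\eta$. Multiply by $\beta^t$ and sum, using $n_0(V_0)=\alpha J(\eta)$. If $m_t\ge\mu_t$ for all $t$, then $d_t\ge0$ yields
\begin{equation}\label{eq:cover}
J(\pi)\le\sum_t\beta^tm_t(d_t)\le\alpha J(\eta)+\sum_t\beta^t\nu_t(Q_t).
\end{equation}

Now take $\nu_t$ from \eqref{eq:fill}. Then $\nu_t\le\mu_t\le m_t$, so $n_{t+1}\ge p_{t+1}$. Also $n_0\ge p_0$ if $\alpha\ge1$. Whenever $n_t\ge p_t$,
\[
\nu_t\le(p_t\otimes\pi_t-p_t\otimes\rho_t)_+ .
\]
Thus $|\nu_t|\le E_\pi[d_{TV}(\pi_t,\rho_t)]$, and $\nu_t$ puts no mass on states where $\pi_t=\rho_t$. On the other states, $Q_t\le x_t$ holds $\mu_t$-almost everywhere, hence $\nu_t$-almost everywhere. Therefore $\nu_t(Q_t)\le x_t|\nu_t|$. In the remaining case, $t=0$ and $\alpha<1$, this inequality follows from $\nu_0\le\mu_0$ and the additional hypothesis. Substituting it into \eqref{eq:cover} proves the theorem.

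For \eqref{eq:roll}, condition on the history up to $s_t$ and suppress $s_t$ from the notation. Then
\[
E_\pi[Z_{t+1}Q_t(a_t)\mid\text{history}]\le\sum_a\max\{\pi_t(a),Z_t\rho_t(a)\}\,Q_t(a)
\le Z_tV_t+x_t\sum_a(\pi_t(a)-Z_t\rho_t(a))_+ .
\]
Indeed, the positive parts vanish if $\pi_t=\rho_t$, and otherwise they are supported on actions with $Q_t\le x_t$. Since $Z_{t+1}\ge1$, we also have $Z_{t+1}Q_t\ge d_t+\beta Z_{t+1}P_tV_{t+1}$. All terms are integrable because $E_\pi Z_{t+1}\le1+E_\pi Z_t$. Take expectations, multiply by $\beta^t$ and sum. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

For $d\in\mathcal D(M)$ the pair $(\pi,\eta)$ is secure, and $Q_0\le x_0$ holds $\mu_0$-almost surely. Theorem~\ref{thm:fill} therefore gives ``$\le$'' in both claims.

Fix $\alpha\ge0$, and let $G_t$ be the positive set in a Hahn decomposition of $\mu_t-n_t\otimes\eta_t$. Then $\nu_t$ is concentrated on $G_t$, and $m_t=\mu_t$ on $G_t$. Define a danger and its threat together, backwards in time, by
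\[
d_t=1_{G_t}\cdot(x_t-\beta P_tV_{t+1}).
\]
We claim that $d_t\ge0$ and $0\le Q_t\le x_t$ everywhere, with $Q_t=x_t$ on $G_t$. At time $t$, all of this follows from $0\le\beta P_tV_{t+1}\le x_t$. That inequality is trivial for $t=T-1$. For smaller $t$, it follows from the claim at $t+1$ and $\beta x_{t+1}\le x_t$.

Hence $d\in\mathcal D(M)$, $m_t(d_t)=\mu_t(d_t)$ and $\nu_t(Q_t)=x_t|\nu_t|$. As \eqref{eq:step} is an equality, so are both inequalities in \eqref{eq:cover}. This proves the first claim.

Let $\Lambda(v)$ be the supremum in the second claim, for $v\ge0$. The set $\mathcal D(M)$ is convex and contains $0$, and risks are linear in $d$. So $\Lambda$ is concave and nondecreasing, with values in $[0,N(0)]$. At $v>0$ it has a supergradient $\alpha\ge0$. Every $d\in\mathcal D(M)$ then satisfies
\[
J_d(\pi)\le\Lambda(J_d(\eta))\le\Lambda(v)+\alpha(J_d(\eta)-v).
\]
By the first claim, $\alpha v+N(\alpha)\le\Lambda(v)$. \qed

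\subsection{Proof of Theorem \ref{thm:front}}

\paragraph{(a) The upper bound.}
The extended function $W$ is concave and nonnegative on $[0,\infty)$, and $W(u)-u$ is nondecreasing there. We first show that for probability measures $p,q$ on $A$ and measurable $\xi:A\to[0,1]$,
\begin{equation}\label{eq:one}
p(W(\xi))\le W(q(\xi))+\lambda D_f(p\|q).
\end{equation}
Let $W$ be differentiable at $v\in(0,1)$, and put $g=(W(\xi)-W(v))/\lambda$. By \eqref{eq:P}, $\phi(g)$ is finite, so $g\le b$. Integrating $gz\le\phi(g)+f(z)$ against $q$ at $z=dp_{ac}/dq$, and using $g\le b$ on the singular part, we get $p(g)\le q(\phi(g))+D_f(p\|q)$. By \eqref{eq:P} again,
\[
p(W(\xi))\le W(v)+W'(v)(q(\xi)-v)+\lambda D_f(p\|q).
\]
If $q(\xi)<1$, let $v\downarrow q(\xi)$ through points of differentiability; the middle term is nonpositive. If $q(\xi)=1$, let $v\uparrow1$; the middle term tends to $0$ because $W'$ is bounded near $1$. This proves \eqref{eq:one}.

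Put $U_t=w_tE_\pi[W(V_t(s_t)/x_t)]$ for $t<T$, and $U_T=0$. We have
\begin{equation}\label{eq:act}
w_tE_\pi[W(Q_t(s_t,a_t)/x_t)]\le U_t+\lambda w_tE_\pi[D_f(\pi_t\|\rho_t)].
\end{equation}
To see this, condition on $s_t$. If $\pi_t=\rho_t$ there, use Jensen's inequality. Otherwise use \eqref{eq:one} with $\xi=\min\{Q_t/x_t,1\}$, which equals $Q_t/x_t$ almost surely under $\pi_t$. In both cases, finish with $\int Q_t\,d\rho_t\le V_t$ and the monotonicity of $W$.

For $t<T-1$ let $\theta=w_{t+1}/w_t\le1$. Since $W(u)-u$ is nondecreasing, $W(\theta u)\ge\theta W(u)$, and $W$ is concave,
\[
w_tW\Big(\frac{Q_t}{x_t}\Big)\ge\beta^td_t+w_tW\Big(\theta\,\frac{P_tV_{t+1}}{x_{t+1}}\Big)
\ge\beta^td_t+w_{t+1}P_t\Big[W\Big(\frac{V_{t+1}}{x_{t+1}}\Big)\Big].
\]
For $t=T-1$ the left side is at least $\beta^td_t$, because $W(u)\ge u$. With \eqref{eq:act}, this gives
\[
\beta^tE_\pi[d_t]+U_{t+1}\le U_t+\lambda w_tE_\pi[D_f(\pi_t\|\rho_t)].
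\]
Sum over $t$ and use $U_0\le x_0W(J(\eta)/x_0)$.

\paragraph{(b) The matching lower bound.}
Take $\beta=1$, $x_t=1$ and $\rho=\eta$. A \emph{tree} is a finite binary tree, viewed as a deterministic MDP started at the root, together with policies $\pi,\eta$ of full support and a danger whose threats are all at most $1$. Leaves are absorbing, have no danger, and have $\pi=\eta$. The horizon exceeds the depth. Each tree gives a secure pair and a triple $(u,k,j)=(J(\eta),K_f,J(\pi))$. A single leaf has triple $(0,0,0)$.

Two trees can be joined under a new root. Let action $i\in\{1,2\}$ lead to tree $i$, have danger $\delta_i\in[0,1-u_i]$, and have probabilities $p_i$ under $\pi$ and $q_i$ under $\eta$. The new triple is
\begin{equation}\label{eq:join}
\Big(\sum_iq_i(u_i+\delta_i),\quad D_f(p\|q)+\sum_ip_ik_i,\quad\sum_ip_i(j_i+\delta_i)\Big).
\end{equation}
In particular, the set of triples is convex and contains $(u,0,u)$ for all $u\in[0,1]$.

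Fix $v$ and $K$. Let $\Gamma(k')$ be the supremum of $j$ over triples $(v,k,j)$ with $k\le k'$. By (a),
\[
\Gamma(K)\le\Phi_f(v,K)\le\inf_{\lambda,W}\,[W(v)+\lambda K].
\]
It remains to bound the infimum by $\Gamma(K)$, which we may assume finite. The function $\Gamma$ is nonnegative, nondecreasing and concave on $[0,\infty)$. It is therefore finite everywhere and has a supergradient $\lambda_0\ge0$ at $K$. Fix $\lambda>\lambda_0$ and define
\[
B(u)=\sup\{j-\lambda k:(u,k,j)\text{ is a triple}\}.
\]
Then $B(u)\ge u$ and $B(v)\le\Gamma(K)-\lambda_0K$. By \eqref{eq:join}, $B(u+\delta)\ge B(u)+\delta$ for $0\le\delta\le1-u$, and
\begin{equation}\label{eq:B}
B(q_1u_1+q_2u_2)\ge p_1B(u_1)+p_2B(u_2)-\lambda D_f(p\|q).
\end{equation}
Taking $p=q$ shows that $B$ is concave. Thus $vB(1)\le B(v)<\infty$, and $B$ is finite on $[0,1]$. Being concave and nondecreasing, it is continuous on $(0,1]$. Let $W=B$ on $(0,1]$ and $W(0)=B(0+)$. Of the properties of a potential, only \eqref{eq:P} remains to be checked.

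Let $W$ be differentiable at $v'\in(0,1)$, and fix $u\in(0,1]$ and $z>0$. For small $\varepsilon>0$, apply \eqref{eq:B} with
\[
q=(\varepsilon,1-\varepsilon),\quad p=(z\varepsilon,1-z\varepsilon),\quad u_1=u,\quad u_2=\frac{v'-\varepsilon u}{1-\varepsilon}.
\]
Since $f(1)=f'(1)=0$, we have $D_f(p\|q)=\varepsilon f(z)+o(\varepsilon)$. Also $W(u_2)=W(v')-\varepsilon W'(v')(u-v')+o(\varepsilon)$. The terms of order $\varepsilon$ give
\[
z\,(W(u)-W(v'))-\lambda f(z)\le W'(v')(u-v').
\]
This extends to $u=0$ by continuity, and the supremum over $z$ is \eqref{eq:P}. So $W$ is a $\lambda$-potential with $W(v)+\lambda K\le\Gamma(K)+(\lambda-\lambda_0)K$. Let $\lambda\downarrow\lambda_0$.

The supremum is unchanged if $\beta<1$ is required. In a fixed tree, discounting only lowers the threats and $K_f$, and $J(\pi)$ converges as $\beta\uparrow1$.

\paragraph{(c) Finiteness.}
Sufficiency follows from the Hellinger case of Corollary~\ref{cor:sqrt}, whose proof does not use (c). Conversely, if $\Phi_f(v,K)<\infty$, then (b) provides a $\lambda$-potential $W$. The right derivative of $W$ is monotone, hence differentiable almost everywhere. So at some $v'\in(0,1)$,
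\[
W(u)-W(v')=W'(v')(u-v')+O((u-v')^2).
\]
As $u$ varies near $v'$, the number $s=(W(u)-W(v'))/\lambda$ covers a neighborhood of $0$, and $|u-v'|\le\lambda|s|$. By \eqref{eq:P}, there are $L,s_*>0$ with $\phi(s)\le s+Ls^2$ for $|s|\le s_*$. Hence $f(z)\ge s(z-1)-Ls^2$ for these $s$. Choose $s$ with the sign of $z-1$ and with $|s|=\min\{|z-1|/(2L),s_*\}$. Then
\[
f(z)\ge\min\Big\{\frac{(z-1)^2}{4L},\ \frac{s_*|z-1|}{2}\Big\}.
\]
Since $(\sqrt z-1)^2\le\min\{(z-1)^2,|z-1|\}$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:closed}}

\paragraph{Properties of $\phi$ and $y$.}
The function $\ell(t)=f'(e^t)$ has derivative $e^tf''(e^t)>0$. It is concave in case (I) and convex in case (II). On its range, $\phi'=\exp\ell^{-1}$. In case (I) the range is $(-\infty,b)$, and $\phi'$ is log-convex. In case (II) we have $b=\infty$, the derivative $\phi'$ vanishes to the left of the range, and $\phi'$ is continuous and log-concave. In both cases $\phi$ is twice continuously differentiable on the range of $\ell$, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(0)>0$. In particular, $\phi(s)$ has the sign of $s$.

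Put $\Delta(s,u)=\phi'(s)\phi'(u)-\phi'(s+u)\phi'(0)$. If $su\ge0$, then $s$ and $u$ lie between $0$ and $s+u$. If $su\le0$, then $0$ and $s+u$ lie between $s$ and $u$. So in case (I),
\begin{equation}\label{eq:sign}
\Delta(s,u)\le0\ \text{ if }su\ge0,\qquad\Delta(s,u)\ge0\ \text{ if }su\le0,
\end{equation}
and both inequalities are reversed in case (II).

The integrand defining $y$ is bounded near $0$. Thus $y$ is continuously differentiable, with $y(0)=0$ and $y'(0)=1$. For $s\ne0$,
\begin{equation}\label{eq:y}
y'=\frac y\phi>0,\qquad y''=y'\,\frac{1-\phi'}{\phi}\le0 .
\end{equation}
So $y$ is increasing and concave, and $y^{-1}$ is convex.

In case (I), $y(b-)$ is finite. For $b<\infty$ this follows from $y(s)\le s$. For $b=\infty$, log-convexity gives $\phi'(s)\ge e^{\phi''(0)s}$, so $(\log y)'=1/\phi$ is integrable at infinity. In case (II), $f(0)=\int_0^1zf''(z)\,dz$ is finite and $\phi(-\infty)=-f(0)$. So for $\lambda>C_f$ there is a unique $\sigma<0$ with $\phi(\sigma)=-1/\lambda$.

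\paragraph{$W_\lambda$ is a potential.}
In both cases $W_\lambda$ is concave, with $W_\lambda(0)=0$ and $W_\lambda'(1)=1$. In case (II) the last identity reads $-\lambda y(\sigma)/y'(\sigma)=-\lambda\phi(\sigma)=1$. Hence $W_\lambda(u)-u$ is nondecreasing.

Write $W_\lambda=\text{const}-\lambda g_\lambda$, where $y(g_\lambda(v))$ is the affine function $(1-v)/\lambda$ in case (I) and $v\,y(\sigma)$ in case (II). For $v\in(0,1)$ and $u\in[0,1]$, put $g=g_\lambda(v)\ne0$ and $h=g_\lambda(u)$. Then \eqref{eq:P} reads $\phi(g-h)\le(y(g)-y(h))/y'(g)$. By \eqref{eq:y}, this is
\begin{equation}\label{eq:key}
\phi(g)-\phi(g-h)\ge y(h)\,\frac{\phi(g)}{y(g)} .
\end{equation}
Equality holds at $h=0$. Otherwise $h$ has the sign of $g$. For fixed $g$ let $F(h)=(\phi(g)-\phi(g-h))/y(h)$, so that \eqref{eq:key} says $y(h)(F(h)-F(g))\ge0$. Differentiation gives
\[
F'(h)=\frac1{y(h)\phi(h)}\int_0^h\Delta(g-h,r)\,dr,\qquad y(h)\phi(h)>0 .
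\]
In case (I), $g,h>0$. By \eqref{eq:sign}, $F'\le0$ for $h<g$ and $F'\ge0$ for $h>g$. Thus $F(h)\ge F(g)$, while $y(h)>0$. In case (II), $g,h<0$, so the integral is negatively oriented. The reversed form of \eqref{eq:sign} gives $F'\ge0$ for $h<g$ and $F'\le0$ for $g<h<0$. Thus $F(h)\le F(g)$, while $y(h)<0$. This proves \eqref{eq:key}.

\paragraph{Minimality in case (I).}
Let $W$ be a $\lambda$-potential for some $\lambda>0$, and put $g(v)=(W(1)-W(v))/\lambda$. This function is strictly decreasing, locally Lipschitz on $(0,1)$, and at least $(1-v)/\lambda$. Taking $u=1$ in \eqref{eq:P} gives
\begin{equation}\label{eq:odeI}
\phi(g(v))\le-(1-v)\,g'(v)\quad\text{for almost every }v .
\end{equation}
So $g\le b$ almost everywhere, and strict monotonicity gives $0<g<b$ on $(0,1)$. The locally Lipschitz function $\log[y(g(v))/(1-v)]$ has derivative $g'/\phi(g)+1/(1-v)\le0$ almost everywhere. As $v\uparrow1$, its lower limit is at least $\log(1/\lambda)$, because $g(v)\to0$ and $y(s)/s\to1$. Hence
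\[
y(g(v))\ge(1-v)/\lambda\qquad(0<v<1).
\]
Letting $v\downarrow0$ shows that $\lambda\ge C_f$. If $\lambda>C_f$, the same inequality says $g\ge g_\lambda$. By \eqref{eq:odeI} and \eqref{eq:y},
\[
W'(v)\ge\frac{\lambda\phi(g(v))}{1-v}\ge\frac{\lambda\phi(g_\lambda(v))}{1-v}=W_\lambda'(v)
\]
almost everywhere. Since $W(0)\ge0=W_\lambda(0)$, we get $W\ge W_\lambda$.

\paragraph{Minimality in case (II).}
Now put $g(v)=(W(0)-W(v))/\lambda$, which is negative for $v>0$. Taking $u=0$ in \eqref{eq:P} gives
\[
\phi(g(v))\le v\,g'(v)\le-v/\lambda\quad\text{for almost every }v .
\]
Letting $v\uparrow1$ gives $-f(0)\le\phi(g(1))\le-1/\lambda$. So $\lambda\ge C_f$, and $g(1)\le\sigma$ if $\lambda>C_f$. Since $\phi(g)<0$, the function $\log[|y(g(v))|/v]$ has derivative $g'/\phi(g)-1/v\le0$ almost everywhere. Therefore $y(g(v))\le v\,y(g(1))\le v\,y(\sigma)$, and $W(v)\ge-\lambda g(v)\ge W_\lambda(v)$.

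\paragraph{The formula for $\Phi_f$.}
The quantity $\lambda\phi(s/\lambda)=\sup_z[sz-\lambda f(z)]$ is nonincreasing in $\lambda$. So a $\lambda$-potential is also a $\lambda'$-potential for $\lambda'>\lambda$. The infimum in Theorem~\ref{thm:front}(b) can thus be restricted to $\lambda>C_f$. \qed

\subsection{Proof of Corollary \ref{cor:sqrt}}

In case (I), regard $y'$ as a function of $y\in[0,1/C_f)$. By \eqref{eq:y}, its derivative at the point $y(s)$, for $s>0$, is
\[
-\frac{\phi'(s)-1}{\phi(s)}=-\frac{\int_0^s(\log\phi')'(u)\,\phi'(u)\,du}{\int_0^s\phi'(u)\,du}.
\]
The last fraction is a weighted average over $[0,s]$ of a nondecreasing function, so it is nondecreasing in $s$. Hence $y'$ is a positive concave function of $y$ on $[0,1/C_f)$ that equals $1$ at $0$. It follows that $y'\ge1-C_fy$. By concavity of $W_\lambda$, for all $u\ge0$,
\[
W_\lambda(u)\le uW_\lambda'(0)=\frac{u}{y'(y^{-1}(1/\lambda))}\le\frac{u}{1-C_f/\lambda}.
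\]
With $\theta=C_f/\lambda$, Theorem~\ref{thm:front}(a) gives $J(\pi)\le J(\eta)/(1-\theta)+C_fK_f/\theta$. The infimum over $\theta\in(0,1)$ yields \eqref{eq:sqrt}.

The constants in case (I) are computed as follows.
\begin{itemize}
\item For $f_{\rm KL}(z)=z\log z-z+1$, we have $\phi(s)=e^s-1$, $b=\infty$ and $y(s)=1-e^{-s}$. So $C_f=1$.
\item For $(\sqrt z-1)^2$, we have $\phi(s)=s/(1-s)$, $b=1$ and $y(s)=se^{-s}$. So $C_f=e$.
\item For $z-1-\log z$, we have $\phi(s)=-\log(1-s)$ and $b=1$. So $\log C_f=\int_0^1\big(\frac1{1-u}+\frac1{\log u}\big)du$, the classical integral for $\gamma_E$.
\item For $(z-1)^2/z$, we have $\phi(s)=2-2\sqrt{1-s}$ and $b=1$. Substituting $u=\sqrt{1-s}$ gives $\log C_f=\int_0^1\frac u{1+u}\,du=1-\log2$.
\end{itemize}

In case (II), which includes $(z-1)^2$, put $k(u)=uf''(u)$. For $0<z\le1$, Chebyshev's integral inequality for two nondecreasing functions gives
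\[
f(z)=\int_0^1(1-z/u)_+\,k(u)\,du\ge\int_0^1(1-z/u)_+\,du\int_0^1k(u)\,du=f_{\rm KL}(z)f(0).
\]
For $z\ge1$, we have $f(z)=\int_1^z(z/u-1)k(u)\,du\ge k(1)f_{\rm KL}(z)\ge f(0)f_{\rm KL}(z)$. Hence $K_{f_{\rm KL}}\le C_fK_f$, and \eqref{eq:sqrt} follows from the KL case.

Finally, Theorem~\ref{thm:closed} gives $\Phi_f(1,K)\ge C_fK$. Letting $K\to\infty$ rules out any smaller constant. \qed

\subsection{Proofs of Corollaries \ref{cor:pool} and \ref{cor:plan}}

The criterion in Corollary~\ref{cor:pool} is Theorem~\ref{thm:exact}. The linear program has variables $\alpha\ge0$, measures $m_t$, and nonnegative measures $\mu_t,\nu_t$ supported on $M_t$. The state marginal of $\mu_0$ must be $p_0$, and that of $\mu_{t+1}$ must be $\mu_tP_t$. These conditions say that $\mu$ is the occupancy of a policy, whose return is linear in $\mu$. The other constraints are
\[
m_0=\alpha p_0\otimes\eta_0+\nu_0,\quad m_{t+1}=(m_tP_t)\otimes\eta_{t+1}+\nu_{t+1},\quad m_t\ge\mu_t,\quad\alpha v+\sum_tw_t|\nu_t|\le c .
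\]
By \eqref{eq:cover}, every feasible point gives a policy in the pool. Conversely, every policy in the pool gives a feasible point through \eqref{eq:fill}, since $\nu_t\le\mu_t$ there.

In Corollary~\ref{cor:plan}, inequality \eqref{eq:pen} gives $K_f\le x/\tau=(\sqrt c-\sqrt v)^2/C_f$. Now apply \eqref{eq:sqrt}. \qed

\subsection{Related works}\label{sec:related}

The threat function, the secure pool and the separation of reconnaissance from planning are due to Maeda et al.\ \cite{rp}. Wagener et al.\ \cite{sailr} threshold the advantage instead of the threat. ProSh \cite{prosh} tracks a budget and may exceed it by $2\varepsilon/(1-\beta)$ when its critic has error $\varepsilon$. Neither method restricts the divergence from the baseline, so their pools differ from ours. Heck et al.\ \cite{heck} show that, under a probabilistic constraint, a shield cannot in general be safe and also leave every safe policy unchanged. This is consistent with Corollary~\ref{cor:pool}, whose test examines a whole policy.

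The recursion \eqref{eq:fill} is a form of the filling scheme of Chacon and Ornstein \cite{co} and Rost \cite{rost}. The extremal threat in Theorem~\ref{thm:exact} is the equilibrium potential of the set where mass is added. When states record the history and $\pi$ is absolutely continuous with respect to $\eta$, the scheme computes the running maximum of the likelihood ratio. With $\beta=1$ and all actions secure for a constant threshold, Theorem~\ref{thm:exact} then reduces to the classical duality between maximal functions and bounded potentials, or Carleson sequences (see \cite{garsia}). What we add is the treatment of general MDPs, insecure states and masks. The statistic $Z_t$ follows the CUSUM recursion of Page \cite{page}.

The equivalence between an inequality and the existence of a special function, used in Theorem~\ref{thm:front}, is Burkholder's method \cite{burk,ose}. Through the duality above, the KL case corresponds to sharp forms of Doob's $L\log L$ inequality \cite{gilat,ar,harremoes}. In particular, $u=\Phi_{f_{\rm KL}}(1,K)$ is the solution $u\ge1$ of $u-1-\log u=K$, which is the bound of Harremo\"es \cite{harremoes}. A square-root form of the maximal inequality is due to Alsmeyer and R\"osler \cite{ar}. We therefore do not claim the KL constant as a new martingale inequality. That reduction uses the chain rule of the KL divergence. We know of no earlier form of Theorem~\ref{thm:closed} for the other divergences.

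\begin{thebibliography}{99}\small
\bibitem{cpo} J. Achiam, D. Held, A. Tamar and P. Abbeel. Constrained policy optimization. ICML, 2017.
\bibitem{ar} G. Alsmeyer and U. R\"osler. Maximal $\phi$-inequalities for nonnegative submartingales. Report 04/03-S, Universit\"at M\"unster.
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{burk} D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12, 1984.
\bibitem{co} R. V. Chacon and D. S. Ornstein. A general ergodic theorem. \emph{Illinois J. Math.} 4, 1960.
\bibitem{chow} Y. Chow, O. Nachum, E. Duenez-Guzman and M. Ghavamzadeh. A Lyapunov-based approach to safe reinforcement learning. NeurIPS, 2018.
\bibitem{fbm} D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
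\bibitem{garsia} A. M. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem{gilat} D. Gilat. The best bound in the $L\log L$ inequality of Hardy and Littlewood and its martingale counterpart. \emph{Proc. Amer. Math. Soc.} 97:429--436, 1986.
\bibitem{shield} E. Hamel-De le Court, F. Belardinelli and A. W. Goodall. Probabilistic shielding for safe reinforcement learning. arXiv:2503.07671, 2025.
\bibitem{prosh} E. Hamel-De le Court, G. Ohlmann and F. Belardinelli. ProSh: Probabilistic shielding for model-free reinforcement learning. arXiv:2510.15720, 2025.
\bibitem{harremoes} P. Harremo\"es. Some new maximal inequalities. \emph{Statist. Probab. Lett.} 78:2776--2780, 2008.
\bibitem{heck} L. Heck, F. Mac\'ak, R. Andriushchenko, M. \v{C}e\v{s}ka and S. Junges. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888, 2026.
\bibitem{kl02} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
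\bibitem{rp} S. Maeda, H. Watahiki, S. Okada and M. Koyama. Reconnaissance and Planning algorithm for constrained MDP. arXiv:1909.09540, 2019.
\bibitem{ose} A. Os\k{e}kowski. \emph{Sharp Martingale and Semimartingale Inequalities}. Birkh\"auser, 2012.
\bibitem{page} E. S. Page. Continuous inspection schemes. \emph{Biometrika} 41, 1954.
\bibitem{dagger} S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
\bibitem{rost} H. Rost. The stopping distributions of a Markov process. \emph{Invent. Math.} 14, 1971.
\bibitem{sailr} N. Wagener, B. Boots and C.-A. Cheng. Safe reinforcement learning using advantage-based intervention. ICML, 2021.
\bibitem{wang} Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
\end{thebibliography}

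\end{document}
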